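# Multi-Player Multi-Armed Bandits with Delayed Feedback: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized multi-player bandits, players coordinate through collisions, and delayed feedback makes them learn of these collisions at different times. The main theorem on the algorithm DDSE bounds the regret in this setting. We show that the theorem is false as stated, for two independent reasons: no algorithm attains its delay term, and DDSE does not attain its logarithmic term even without delay. We then give a short, self-contained proof of a corrected theorem for a simpler algorithm. The logarithmic term is smaller than the one claimed. The other claimed terms are recovered up to absolute constants, together with one new term that is unavoidable. The delays need only have a finite mean.

## 1 Introduction

In a multi-armed bandit problem, a player repeatedly chooses one of $K$ arms and collects a random reward. The multi-player version models radios that share a set of channels: $M$ players choose simultaneously, and those who choose the same arm receive nothing. Decentralized players have no direct way to talk, but they can signal by colliding on purpose (Boursier & Perchet, 2019; Wang et al., 2020).

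Delayed feedback is well understood for one player (Joulani et al., 2013; Lancewicki et al., 2021). With several players it also delays the signals. The manuscript *Multi-player multi-armed bandits with delayed feedback* (Anonymous), which we call the DDSE paper, proposes an algorithm that estimates the mean and variance of the delay to decide when a signal has reached everyone. Its main result, Theorem 2 there, claims in the notation of Section 2 that for every $\theta\in(0,1]$,

$$
\begin{aligned}
R_T\le{}&\sum_{k>M}\frac{323\log T}{\theta\Delta_k}+(9+2M\bar\Delta)\,\mathbb E[d]+C_1\\
&+\sigma_d\Big(3\sqrt6+6\sqrt{2\log\tfrac1{1-\theta}}+M\bar\Delta\sqrt{\log((M-1)(K+2M))}\Big).
\end{aligned}\tag{1}
$$

Here $\sigma_d^2$ is the sub-Gaussian parameter of the delay, and $C_1=\sum_{k>M}195/(\theta\Delta_k^2)+4Me^{-\delta^2/2}/\delta^2$.

**Table 1:** Coefficients in the regret bounds. The quantity $\rho$ is defined in (2).

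| Result | Coefficient of $\sum_{k>M}\log T/\Delta_k$ | Coefficient of $\mathbb E[d]$ |
|---|---|---|
| Claim (1) for DDSE | $323/\theta$ | $9+2M\bar\Delta$ |
| Any algorithm (Theorem 1) | | at least $\rho$ |
| Our algorithm (Theorem 2) | $198$ | $9+48\rho$ |
| DDSE (Theorem 3) | $\Omega(M^2)$ on some instances | |

### 1.1 Contribution

**The claim (1) is false, so it has no proof at full strength.** Theorem 1 shows that the bound must change, and Theorem 3 shows that the algorithm must change too.

Theorem 2 makes both changes. It improves the logarithmic term and removes $\theta$, $\sigma_d$ and the sub-Gaussian assumption. It falls short of (1) in two numerical constants: the factor $2$ in the delay term becomes $48$, and $C_1$ is recovered only up to an absolute factor. We do not claim that these two losses are necessary.

The simplification is that nobody estimates the delay. The leader signals only if half of her own recent feedback came on time, and she repeats each bit. Her delays and those of the followers are exchangeable, so it is unlikely that she signals and every copy of a bit is late. This replaces the variance estimation, the sub-exponential tail bound and the maximal inequality in the original argument. That argument also imports a regret theorem for delayed successive elimination, which we do not need. Our only concentration tool is Hoeffding's inequality.

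## 2 Preliminaries

There are $M$ players, $K>M$ arms and $T\ge3$ rounds. (For $T\le2$ the regret is at most $2M$.) As in the DDSE paper, each player knows $K$, $M$, $T$ and her own index $j\in[M]=\{1,\dots,M\}$.

Rewards are independent, lie in $[0,1]$, and have a law that depends only on the arm. Players who collide receive zero. The pull of player $j$ in round $s$ generates a report containing her reward, a collision indicator and the time stamp $s$. She can use it in rounds $t>s+d_s^j$.

**Assumption 1.** *The delays $d_s^j$ are i.i.d. nonnegative integers, independent of the rewards, with $\mathbb E[d]<\infty$. Their law is unknown to the players.*

The players see the arms under common labels $1,\dots,K$. In the analysis we index arms by rank instead, so that their means satisfy $\mu_1>\dots>\mu_K$. Ties make (1) vacuous. Arms $1,\dots,M$ are called optimal. Put

$$
\Delta_k=\mu_M-\mu_k,\qquad \bar\Delta=\frac{1}{K-M}\sum_{k>M}\Delta_k,\qquad \delta=\min_{k<K}(\mu_k-\mu_{k+1}).
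$$

The *loss* of a round is $\sum_{j\le M}\mu_j$ minus the sum of the means of the arms pulled by exactly one player. It lies in $[0,M]$. The regret $R_T$ is the expected total loss of rounds $1,\dots,T$.

Uniform play without collisions has average loss

$$
\rho:=\sum_{j\le M}\mu_j-\frac MK\sum_{k\le K}\mu_k=\frac1K\sum_{j\le M<k}(\mu_j-\mu_k)=\frac MK\sum_{k>M}\Delta_k+H,\tag{2}
$$

where $H:=\frac{K-M}{K}\sum_{j<M}(\mu_j-\mu_M)$. Note that $\rho\le M$. Throughout, $O(\cdot)$ hides only absolute constants.

## 3 Algorithm

We call the algorithm RSE (Repeated-Signal Elimination). Player $M$ is the leader and the others are followers. The leader keeps a set $A$ of active arms, which initially contains all arms.

Time is divided into epochs $p=p_0,p_0+1,\dots$, where $p_0=\lceil\log_2K\rceil+5$. Put

$$
n_p=2^p,\qquad L_p=Kn_p,\qquad \varepsilon_p=2\sqrt{\log T/n_p}.
$$

Epoch $p$ consists of two *blocks*, a communication *window*, and a third block, in that order. Each block has $L_p$ rounds, grouped into $n_p$ *sweeps* of $K$ steps. The first block supplies samples, the second gives their reports time to arrive, and the third gives the leader's message time to arrive. All lengths are fixed in advance.

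### 3.1 Exploration

Each epoch has one of three plans, and the first epoch has the uniform plan.

- **Uniform.** At step $i$ of a sweep, player $j$ pulls the arm whose label is congruent to $i+j$ modulo $K$.
- **Ranked**, with a list $a_1,\dots,a_{|A|}$ of the active arms. At step $i$ the leader pulls $a_i$ if $i\le|A|$, and $a_M$ otherwise. Follower $j$ pulls $a_j$, except at step $j$, when she pulls $a_M$.
- **Final**, with a list $a_1,\dots,a_M$. Player $j$ pulls $a_j$ forever, and no more windows are held.

All three plans are free of collisions. In the first two, the leader pulls every active arm in every sweep.

Her first pull of an active arm in each sweep of the first block is a *trial*, so each active arm has $n_p$ trials. A pull in epoch $p$ is *late* if its delay exceeds $L_p$. A trial is *usable* if it is neither late nor a collision. By the end of the second block the leader knows which trials are usable.

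**Algorithm 1: RSE (Leader), just before window $p$**

1. If some active arm has fewer than $n_p/2$ usable trials, the epoch *fails*. Keep $A$, make the next plan uniform, and skip steps 2–4.
2. Otherwise the epoch *passes*. For each $k\in A$, let $\hat\mu_k$ be the average reward of its first $n_p/2$ usable trials.
3. List $A$ as $a_1,a_2,\dots$ in decreasing order of $\hat\mu$, breaking ties by label. Delete every $k$ with $\hat\mu_k<\hat\mu_{a_M}-\varepsilon_p$.
4. With the remaining list, make the next plan ranked if $|A|>M$ and final if $|A|=M$.

The new plan starts in epoch $p+1$.

### 3.2 Communication

The message to follower $j$ has $2p+1$ bits. It consists of the labels of $a_j$ and $a_M$ in binary, and a flag that equals 1 if the next plan is final. After a failure all bits are 0. Each bit is sent $10p+1$ times in a fixed order, so the window has $(M-1)(2p+1)(10p+1)$ rounds.

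During the window, follower $j$ sits on the arm labelled $j$. The leader sends her a 1 by pulling that arm, and a 0 by pulling the arm labelled $M$.

**Algorithm 2: RSE (Follower $j$), in every round of epoch $p$**

1. Decode afresh the windows of all earlier epochs. Read a bit as 1 if a collision has been reported for at least one of its copies, and as 0 otherwise.
2. If some flag reads 1, pull the arm $a_j$ named in the earliest such window.
3. Otherwise, during a window, pull the arm labelled $j$. During a block, follow the plan read from window $p-1$. This is the uniform plan if $p=p_0$ or all bits read 0.

If these rules call for an invalid label, she pulls the arm labelled 1.

Until the leader has sent a flag equal to 1, no follower reads one. By induction on $p$, all followers therefore attend every window that the leader holds, and the collisions there are exactly the 1s she sends. A follower thus decodes her message correctly once each of its 1-bits has been reported. Stray collisions after the final message cannot override it, because she obeys the earliest flag.

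Call a round *off-plan* if some follower departs from the leader's plan. We have shown:

> **(★)** A round can be off-plan only if, in the last window that the leader held in an earlier epoch, some 1-bit has no reported copy yet.

## 4 Theoretical Analysis

Let $R_{expl}$ be the expected total loss that the leader's plans prescribe for the rounds up to $T$ outside her windows. Let $R_{com}$ be $M$ times the expected number of rounds up to $T$ that are off-plan or lie in one of her windows. Then

$$
R_T\le R_{expl}+R_{com}.\tag{3}
$$

### 4.1 Centralized Lower Bound

**Theorem 1.** *Let every delay equal $D\le T$. For any reward laws and any algorithm, even a centralized one, some labelling of the arms gives $R_T\ge\rho D$. Consequently, for $M\ge46$ and $K=2M$, every algorithm violates (1) on some instance.*

The term missing from (1) is $H\,\mathbb E[d]$. A player with no feedback may leave the best arm unused, and this can cost far more than any $\Delta_k$. The proof is in Appendix D.

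### 4.2 RSE

**Theorem 2.** *Under Assumption 1, the regret of RSE satisfies*

$$
R_T\le\sum_{k>M}\frac{198\log T}{\Delta_k}+(9+48\rho)\,\mathbb E[d]+O\Big(MK^2+\frac{K\sqrt M}{\delta}\Big).
$$

This follows from (3) and the next two lemmas, which are proved in Appendix B.

**Lemma 1.** $R_{expl}\le\sum_{k>M}192\log T/\Delta_k+48\rho\,\mathbb E[d]+O(MK^2+K\sqrt M/\delta)$.

**Lemma 2.** $R_{com}\le6\log T/\Delta_{M+1}+9\,\mathbb E[d]+O(MK^2)$.

**Corollary 1.** *Whenever the right side of (1) is defined, RSE satisfies (1) after three changes: add $48H\,\mathbb E[d]$, replace $2M\bar\Delta$ by $48M\bar\Delta$, and multiply $C_1$ by an absolute constant.*

*Proof.* We have $198\le323/\theta$, and (2) gives $\rho\le M\bar\Delta+H$. Since $(K-1)\delta\le1$, we have $K\le2/\delta$. Hence $MK^2+K\sqrt M/\delta\le6M/\delta^2\le3C_1$. □

### 4.3 DDSE

**Theorem 3 (Comparison).** *Let $M\ge52$ and $K=2M$, and let all delays be zero. There are reward laws such that, for every large $T$, DDSE violates (1) under some labelling. This remains true if any quantity independent of $T$ is added to (1).*

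The cause is that the followers in DDSE wait $KM\lceil\log T\rceil$ rounds for their first message. In particular, Corollary 1 cannot hold for DDSE itself. The proof is in Appendix C.

## 5 Conclusion

The regret bound claimed for DDSE omits the cost of leaving the best arms unused, and DDSE communicates too late to attain the claimed logarithmic term. Doubling epochs and repeated signals give a corrected bound without any estimate of the delay distribution. Its term $\rho\,\mathbb E[d]$ is necessary up to a constant factor, even for centralized algorithms. We have not determined the best factor.

## References

Anonymous. Multi-player multi-armed bandits with delayed feedback. Manuscript under double-blind review.

E. Boursier and V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*, 2019.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7:1079–1105, 2006.

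J. Fan, Z. Wang, S. Li, and L. Kong. Multi-player multi-armed bandits with delayed feedback. *IJCAI*, pp. 5065–5073, 2025.

O. A. Hanna, M. Karakas, L. Yang, and C. Fragouli. Multi-agent bandit learning through heterogeneous action erasure channels. *AISTATS*, 2024.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58:13–30, 1963.

P. Joulani, A. György, and C. Szepesvári. Online learning under delayed feedback. *ICML*, 2013.

T. Lancewicki, S. Segal, T. Koren, and Y. Mansour. Stochastic multi-armed bandits with unrestricted delay distributions. *ICML*, 2021.

A. Proutiere and P.-A. Wang. An optimal algorithm for multiplayer multi-armed bandits. arXiv:1909.13079, 2019.

O. Schlisselberg, T. Lancewicki, P. Auer, and Y. Mansour. Improved best-of-both-worlds regret for bandits with delayed feedback. *NeurIPS*, 2025.

P.-A. Wang, A. Proutiere, K. Ariu, Y. Jedra, and A. Russo. Optimal algorithms for multiplayer multi-armed bandits. *AISTATS*, 2020.

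Q. Wang and W. Chen. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. *NeurIPS*, 2017.

## A Related Work

The closest work is the DDSE paper. We take from it the model, elimination by a leader, and the principle of waiting before acting on a message. A paper with the same title was published by Fan et al. (2025). We have seen only the abstract of that version, so our numbering and counterexamples refer to the anonymous manuscript. We know of no other proof of a bound of the form (1).

Boursier & Perchet (2019) send bits through collisions between phases of doubling length. Proutiere & Wang (2019) and Wang et al. (2020) let a leader explore in place of the $M$-th best empirical arm while the followers play greedily. Our ranked plan is a version of their idea. Hanna et al. (2024) combine batched elimination with repeated messages to overcome erasures.

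Successive elimination is due to Even-Dar et al. (2006). Lancewicki et al. (2021) analyze it under delay by counting the feedback that arrives within a quantile. The no-feedback argument in Theorem 1 is standard, and the DDSE paper uses it for its own lower bound, where it counts only the gaps $\Delta_k$. For $M=1$, $\rho$ is the average gap, which Schlisselberg et al. (2025) obtain as the delay coefficient for one player. The doubling of the error in (5) below is a device from combinatorial bandits (Wang & Chen, 2017).

## B Proof of Theorem 2

For the analysis, let the algorithm continue beyond round $T$.

### B.1 Auxiliary Lemmas

**Lemma 3** (Hoeffding, 1963). *If $Y_1,\dots,Y_N$ are independent and each lies in an interval of length $c$, then $P\big(\sum_i(Y_i-\mathbb EY_i)\ge x\big)\le\exp\big(-2x^2/(Nc^2)\big)$ for all $x\ge0$.*

Let $Z_p$ be the number of rounds after epoch $p$ in which some 1-bit of window $p$ has no reported copy. Put $Z_p=0$ if the leader does not hold that window.

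**Lemma 4.** $P(Z_p>0)\le3Mp\,16^{-p}$ *and* $\mathbb E[Z_p]\le3Mp\,16^{-p}\,\mathbb E[d]$.

*Proof.* Condition on the rewards and delays of the earlier epochs. This fixes the leader's plan, which we may assume is not final. Put $n=n_p$ and $r=10p$. Then $r\le n$, because $p\ge6$.

Fix an active arm and a bit position. Let $B$ be the event that at most $n/2$ of the arm's $n$ trials are late and the first $r$ copies of the bit are all late. These $n+r$ delays are i.i.d. Given that exactly $\ell$ of them are late, the late ones form a uniformly random subset of size $\ell$. This subset contains the $r$ copies with probability at most $(\ell/(n+r))^r$. Since $B$ requires $\ell\le n/2+r$,

$$
P(B)\le\Big(\frac{n/2+r}{n+r}\Big)^r\le\Big(\frac34\Big)^{10p}\le16^{-p}.
$$

The bit equals 1 only if the epoch passes. It is unreported after the third block only if all its copies are late. So it contributes at most $d'\mathbf 1_B$ rounds to $Z_p$, where $d'$ is the delay of its last copy, which is independent of $B$. Summing over the at most $3Mp$ bit positions gives both bounds. □

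Let $F_p$ be the event that epoch $p$ fails.

**Lemma 5.** $\sum_pL_pP(F_p)\le8\,\mathbb E[d]+O(K^2)$.

*Proof.* Since $L_p$ doubles, the terms with $L_p<4\mathbb E[d]$ sum to at most $8\mathbb E[d]$.

In every other epoch, a trial is late with probability at most $1/4$ by Markov's inequality. Failure requires either that some active arm has more than $n_p/2$ late trials, or that a trial collides. By Lemma 3, the first event has probability at most $Ke^{-n_p/8}$. By (★), the second requires $p>p_0$ and $Z_{p-1}>0$. By Lemma 4, these epochs contribute at most

$$
\sum_pK^2n_pe^{-n_p/8}+\sum_pK2^{p+1}\cdot3Mp\,16^{-p}=O(K^2).\qquad\square
$$

The rewards used in epoch $p$ are unbiased samples. To see this, condition on all delays and on the rewards of the earlier epochs. Followers ignore rewards, and the leader's plan is already fixed, so every action in the first block is determined. So are the usable trials and whether the epoch passes. If it passes, the estimates $\hat\mu_k$ are averages of disjoint sets of $n_p/2$ independent rewards with means $\mu_k$. Lemma 3 then gives, conditionally, for distinct active arms $i$ and $k$,

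$$
P\big(\hat\mu_i-\hat\mu_k>\mu_i-\mu_k+\varepsilon_p\big)\le T^{-2},\qquad
P\big(2|\hat\mu_i-\mu_i|>x\big)\le2e^{-n_px^2/4}.\tag{4}
$$

Let $\mathcal G$ be the event that $\hat\mu_i-\hat\mu_k\le\mu_i-\mu_k+\varepsilon_p$ for all active $i,k$ in every passing epoch $p$ that starts by round $T$. There are at most $T$ such epochs, so $P(\mathcal G^c)\le K^2/T$. Hence $\mathcal G^c$ contributes at most $MK^2$ to each of $R_{expl}$ and $R_{com}$.

**Lemma 6.** *On $\mathcal G$, a passing epoch $p$ that starts by round $T$ deletes no optimal arm, and it keeps an arm $k>M$ only if $n_p\le16\log T/\Delta_k^2$.*

*Proof.* If an optimal arm $j$ were deleted, some arm $i$ among $a_1,\dots,a_M$ would be suboptimal. Then $\hat\mu_i-\hat\mu_j>\varepsilon_p$ and $\mu_i<\mu_j$, contrary to $\mathcal G$.

So all $M$ optimal arms are active, and one of them, say $j$, has $\hat\mu_j\le\hat\mu_{a_M}$. If $k>M$ is kept, then

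$$
-\varepsilon_p\le\hat\mu_k-\hat\mu_j\le\mu_k-\mu_j+\varepsilon_p\le-\Delta_k+\varepsilon_p.
$$

Thus $\Delta_k\le2\varepsilon_p$, which is the stated inequality. □

### B.2 Exploration

For $m\in\{M-1,M\}$, define the ranking error $s_{p,m}=\sum_{i\le m}(\mu_i-\mu_{a_i})\ge0$, where $a_1,a_2,\dots$ is the list computed in epoch $p$. We use this definition when epoch $p$ passes and all optimal arms are active at its start. Otherwise put $s_{p,m}=0$.

**Lemma 7.** $\sum_pn_p\,\mathbb E[s_{p,m}]=O(\sqrt M/\delta)$.

*Proof.* The case $m=0$ is trivial. Otherwise put

$$
e_i=|\hat\mu_i-\mu_i|,\qquad g_i=\Big|\mu_i-\frac{\mu_m+\mu_{m+1}}2\Big|.
$$

Let $S$ be the symmetric difference of $[m]$ and $\{a_1,\dots,a_m\}$, so that $|S|\le2M$. The two sets have equal size, so $s_{p,m}=\sum_{i\in S}g_i$. The second has at least as large a sum of estimates, so $s_{p,m}\le\sum_{i\in S}e_i$. Combining these facts and applying Cauchy–Schwarz,

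$$
s_{p,m}\le\sum_{i\in S}(2e_i-g_i)\le\Big(2M\sum_{i\text{ active}}(2e_i-g_i)_+^2\Big)^{1/2}.\tag{5}
$$

Under the conditioning used in (4),

$$
\mathbb E(2e_i-g_i)_+^2\le\int_0^\infty4y\,e^{-n_p(g_i+y)^2/4}\,dy\le\frac8{n_p}e^{-n_pg_i^2/4}.
$$

The $l$-th arm on either side of the midpoint $(\mu_m+\mu_{m+1})/2$ has $g_i\ge l\delta/2$. Put $u_p=n_p\delta^2$ and $f(u)=\sum_{l\ge1}e^{-ul^2/16}$. Jensen's inequality applied to (5) gives

$$
n_p\,\mathbb E[s_{p,m}]\le\frac{\sqrt{32M}}{\delta}\sqrt{u_pf(u_p)}.
$$

Comparison with an integral gives $f(u)=O(u^{-1/2})$, and $e^{-y}\le y^{-2}$ gives $f(u)=O(u^{-2})$. Therefore $\sqrt{uf(u)}=O(\min\{u^{1/4},u^{-1/2}\})$. Along the doubling sequence $u_p$, these terms sum to $O(1)$. □

**Proof of Lemma 1.** We work on $\mathcal G$ and consider the three plans.

*Final plan.* By Lemma 6 it has zero loss.

*Uniform plan.* Its average loss over a sweep is $\rho\le M$. It is used for $3L_{p_0}=O(K^2)$ rounds in the first epoch, and for $6L_p$ rounds after a failure in epoch $p$. By Lemma 5, its expected loss is at most $48\rho\,\mathbb E[d]+O(MK^2)$.

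*Ranked plan.* A list computed in epoch $p$ is used for $6n_p$ sweeps. At a step $i$ with $M<i\le|A|$, the players pull $a_1,\dots,a_{M-1},a_i$ and lose $s_{p,M-1}+\mu_M-\mu_{a_i}$. At every other step they pull $a_1,\dots,a_M$ and lose $s_{p,M}$. A sweep therefore loses at most

$$
K(s_{p,M-1}+s_{p,M})+\sum_{k\in A,\ k>M}\Delta_k.
$$

By Lemma 7, the first term contributes $O(K\sqrt M/\delta)$ in expectation over all sweeps. By Lemma 6, an arm $k>M$ appears in the second term only if $n_p\le16\log T/\Delta_k^2$. These values of $n_p$ sum to at most $32\log T/\Delta_k^2$, so arm $k$ contributes at most $192\log T/\Delta_k$.

Adding these bounds and $MK^2$ for $\mathcal G^c$ proves the lemma. □

### B.3 Communication

**Proof of Lemma 2.** By (★), Lemma 4 and $M\le2^p$, the off-plan rounds cost at most

$$
M\sum_p\mathbb E[Z_p]\le\mathbb E[d]\sum_{p\ge6}3p\,4^{-p}\le\mathbb E[d].
$$

Let $q$ be the last epoch that starts by round $T$ and whose plan is not final. The windows cost

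$$
O(M^2q^3)=O(M^2n_q^{1/6})\le\sqrt{n_q}+O(M^3),
$$

where we used $xy\le x^3+y^{3/2}$ for $x,y\ge0$, with $x=n_q^{1/6}$.

There are three possibilities: $q=p_0$, or epoch $q-1$ failed, or it passed and kept a suboptimal arm. In the last case, Lemma 6 gives $n_q\le32\log T/\Delta_{M+1}^2$ on $\mathcal G$. We also have $n_{p_0}\le64K$, $n_{p+1}\le L_p$ and $\log T\ge1$. Hence on $\mathcal G$,

$$
\sqrt{n_q}\le64K+\sum_pL_p\mathbf 1_{F_p}+\frac{6\log T}{\Delta_{M+1}}.
$$

By Lemma 5, the middle term has expectation at most $8\mathbb E[d]+O(K^2)$. Adding the off-plan cost and $MK^2$ for $\mathcal G^c$ proves the lemma, and with it Theorem 2. □

## C Proof of Theorem 3

Take Bernoulli arms with $M$ distinct means in $[3/4,1]$, together with their $M$ reflections about $1/2$. The average mean is $1/2$, and $\Delta_k\ge1/2$ for all $k>M$. With $\theta=1/2$ and $\sigma_d=1$, the right side of (1) is at most $1292M\log T$ plus a quantity independent of $T$.

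In DDSE (Algorithms 1 and 4 of the DDSE paper), the first communication phase begins at round $KM\lceil\log T\rceil$. Until then, the followers cycle through an initial set chosen without any data. Label the arms uniformly at random. In each of these rounds, every follower has expected reward at most $1/2$, and the leader has at most $\mu_1$. The expected loss of the round is therefore at least

$$
\sum_{j=2}^M\Big(\mu_j-\frac12\Big)\ge\frac{M-1}4.
$$

Later losses are nonnegative. So for every large $T$, some labelling gives

$$
R_T\ge\frac{M-1}{4}\,(2M^2\log T-1).
$$

For $M\ge52$ we have $M^2(M-1)/2>1292M$, which proves the theorem. □

## D Proof of Theorem 1

Label the arms uniformly at random. No report is available in the first $D$ rounds, so the labels chosen in those rounds are independent of the labelling. Each player then has expected reward at most $\frac1K\sum_k\mu_k$, and each such round has expected loss at least $\rho$. Later losses are nonnegative, so some labelling gives $R_T\ge\rho D$.

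Now let $K=2M$ with $M\ge46$. Take Bernoulli arms with $M-1$ distinct means in $[3/4,1]$ and $M+1$ distinct means in $[0,1/M]$. Then $M\bar\Delta\le1$, whereas (2) gives

$$
\rho\ge\frac{(M-1)M}{2M}\Big(\frac34-\frac1M\Big)\ge\frac{M-1}4>11.
$$

A constant delay satisfies the sub-Gaussian assumption of the DDSE paper with $\sigma_d=1$. Take $\theta=1/2$ and $T=D$. The right side of (1) is then at most $11D+c\log D+c'$, where $c$ and $c'$ depend on neither $D$ nor the labelling. For large $D$ this is less than $\rho D$, so (1) fails.

Since $\rho/11$ is unbounded as $M$ grows, multiplying (1) by an absolute constant does not repair it. □
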